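# Sharp Observation Horizon for the Perron-Frobenius Metric on Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perron-Frobenius metric of Ishikawa et al. compares dynamical systems over infinite time, but it is computed from $T$ time steps. We determine how large $T$ must be for autoregressive models of large order $q$, stable or not, with no roots in the annulus $\rho<|z|<1/\rho$. The worst-case error of the computed kernel drops from $1$ to $0$ at $T=q(1+\rho)/(1-\rho)$, in a window of width $q/\log^2q$ just before this time. In a natural coordinate $s$ on the window, the error converges to $\exp(-2K_0(s)/I_0(s))$, where $I_0$ and $K_0$ are modified Bessel functions. We also find the limiting error for stable models, which is the case of Martin's metric, and show that the same horizon suffices to leading order for nonlinear systems with $q$ stable modes.

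## 1 Introduction

Learning from time series often starts with a distance between the systems that generate them. Martin [14] defined such a distance for ARMA models through the cepstrum. De Cock and De Moor [5] identified it with a function of the angles between observability subspaces, and Vishwanathan et al. [19] developed related Binet-Cauchy kernels. Ishikawa et al. [8] unified these constructions using Perron-Frobenius operators. They normalize the kernel at each finite horizon $T$ and then let $T\to\infty$, so stability is not required. One consequence is that autoregressive (AR) models with different numbers of unstable roots are exactly orthogonal.

With data, however, one has to stop at some $T$. The convergence theorems of [8] concern a fixed pair of systems and do not say when to stop. In particular, they do not say when the orthogonality becomes visible.

In this paper, we answer this question for AR models of large order. We find the limiting worst-case error at every horizon, together with pairs of models that attain it. The width of the transition is unexpected. The Gram determinants that make up the kernel settle in a window of width $q^{1/3}$, but their ratio is already correct much earlier, and its window has width $q/\log^2q$.

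Section 2 recalls the kernel and Section 3 states the results. Section 4 compares them with earlier work, Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 The kernel on AR models

In [8], a system is a triple $D=(\boldsymbol f,\boldsymbol h,\mathscr I)$, with Perron-Frobenius operator $K_{\boldsymbol f}$, observable operator $L_{\boldsymbol h}$ and initial value operator $\mathscr I$. With $\mathcal O=(L_{\boldsymbol h}K_{\boldsymbol f}^t\mathscr I)_{0\le t<T}$, one sets
$$\mathfrak K_m^T(D_1,D_2)=\operatorname{tr}\bigwedge^m\mathcal O_2^*\mathcal O_1,\qquad A_m^T=\frac{|\mathfrak K_m^T(D_1,D_2)|^2}{\mathfrak K_m^T(D_1,D_1)\,\mathfrak K_m^T(D_2,D_2)}.$$
The limit $\mathscr A_m=\lim_TA_m^T$ exists for all systems considered below, and the metric is $\sqrt{1-\mathscr A_m}$.

An AR model is given by a monic polynomial $p$ of degree $q$. Its triple consists of the companion matrix, a coordinate functional and the identity, and one takes $m=q$. The range of $\mathcal O$ is the space of length-$T$ solutions of the recurrence with characteristic polynomial $p$.

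We regard functions of $z=e^{i\theta}$ as periodic functions of $\theta$. We write $\langle g\rangle$ for the mean, $\tilde g$ for the conjugate function, and
$$\Lambda g=\tilde g',\qquad \|g\|^2=\sum_{l\in\mathbb Z}|l||\hat g_l|^2,\qquad \Delta_n(g)=\det(\hat g_{l-l'})_{l,l'=1}^n .$$
The inner product associated with $\|\cdot\|$ is $(\cdot,\cdot)$.

**Proposition 2.1.** *Let $p_1,p_2$ have degree $q$ and no roots on the unit circle. Let $k$ be the winding number of $p_1/p_2$, and let $n=T-q\ge1$. Then*
$$A_q^T=\frac{|\Delta_n(p_1\bar p_2)|^2}{\Delta_n(|p_1|^2)\Delta_n(|p_2|^2)},\qquad \mathscr A_q=\begin{cases}e^{-\|\log(p_1/p_2)\|^2}&k=0,\\0&k\ne0.\end{cases}\tag{1}$$

*Proof.* The number $A_q^T$ is the product of the squared cosines of the principal angles between the two solution spaces. This product is unchanged on passing to orthogonal complements. The complements are spanned by the conjugated coefficient vectors of $z^tp_i$, $0\le t<n$, which gives the first formula.

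For $k=0$, the limit follows from the strong Szegő theorem $\Delta_n(e^g)\sim\exp(n\hat g_0+\sum_{l>0}l\hat g_l\hat g_{-l})$. For $k\ne0$, the Toeplitz operator with symbol $p_1\bar p_2$, or its adjoint, has a nontrivial kernel. The least singular value of its sections then tends to $0$, and so does one cosine. ∎

The second formula is the cepstral form of the one in [8, Section 4.1]. Note that $|k|$ is the difference between the numbers of unstable roots.

## 3 Error at a Finite Horizon

### 3.1 Definition and main results

Fix $0<\rho<1$. Let $\mathcal P_q$ be the set of monic complex polynomials of degree $q$ with no root in $\rho<|z|<1/\rho$. Define
$$E(q,T)=\sup_{p_1,p_2\in\mathcal P_q}|A_q^T-\mathscr A_q|.$$
Let $E_k$ be the same supremum over pairs with winding number $k$, and let $E_{\rm st}$ be the supremum over pairs with all roots in $|z|\le\rho$. Put
$$\kappa=\frac{1+\rho}{1-\rho},\quad b=\frac{\rho(1+\rho)}{(1-\rho)^3},\quad d=\frac{\log q}{\log(1/\rho)},\quad s(q,T)=d\sqrt{\frac{2(\kappa q-T)_+}{bq}}.$$

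**Theorem 3.1.** *Let $\Psi(s)=\exp(-2K_0(s)/I_0(s))$, with $\Psi(0)=0$. Then*
$$\lim_{q\to\infty}\ \sup_{T>q}\ \bigl|E(q,T)-\Psi(s(q,T))\bigr|=0.$$

The function $\Psi$ increases strictly from $0$ to $1$. Hence the horizon needed to guarantee an error of at most $x\in(0,1)$ is
$$T=\kappa q-\Bigl(\tfrac b2\,\Psi^{-1}(x)^2\log^2\tfrac1\rho+o(1)\Bigr)\frac q{\log^2q}.$$

To describe the restricted errors, define for $v\in L^2(-1,1)$
$$\mathcal Q_s(v)=\frac12\sum_{\alpha=0,1}\int_0^s\Bigl|\int_{-1}^1v(x)J_\alpha(xt)\sqrt{|x|}\,dx\Bigr|^2t\,dt.$$
Let $\lambda(s)$ and $\lambda_+(s)$ be the suprema of $\mathcal Q_s$ on the unit spheres of $L^2(-1,1)$ and $L^2(0,1)$, respectively. Plancherel's theorem for the Hankel transform gives $\mathcal Q_\infty(v)=\int|v|^2$, so both increase continuously from $0$ to $1$. Finally, put
$$\Phi(\lambda)=\max_{x\ge0}\bigl(e^{-(1-\lambda)x}-e^{-x}\bigr)=\lambda(1-\lambda)^{(1-\lambda)/\lambda}.$$

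**Theorem 3.2.** *Let $s=s(q,T)$. As $q\to\infty$, uniformly in $T>q$,*
$$E_{\rm st}=\Phi(\lambda_+(s))+o(1),\qquad E_0=\Phi(\lambda(s))+o(1),\qquad E_k=\Psi(s)^{k^2}+o(1)$$
*for each fixed $k\neq0$. Both theorems remain true if only real polynomials are allowed.*

*Proof of Theorems 3.1 and 3.2.* See Appendix C. ∎

### 3.2 Reduction to a log-gas

Let $\mathcal V_q$ be the convex set of functions $V=q\int\log|z-\gamma|^2\,d\mu(\gamma)$, where $\mu$ is a probability measure on $|\gamma|\le\rho$. Reflecting the unstable roots in the circle shows that $\log|p|^2\in\mathcal V_q$, up to a constant, for every $p\in\mathcal P_q$.

Let $\mathbb E_V$ denote expectation for $n=T-q$ points $z_a=e^{i\theta_a}$ with density proportional to
$$\prod_{a<a'}|z_a-z_{a'}|^2\prod_ae^{V(\theta_a)}.$$
Write $\operatorname{tr}g=\sum_ag(\theta_a)$.

Given $p_1,p_2$, put $\log(p_1/p_2)=g+i\phi$ and $V_t=t\log|p_1|^2+(1-t)\log|p_2|^2$. By Heine's formula, $\Delta_n(e^{V_t})$ is a constant multiple of the partition function of these points. The second $t$-derivative of its logarithm is therefore $4\operatorname{Var}_{V_t}\operatorname{tr}g$, and (1) becomes
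$$A_q^T=\exp\Bigl(-4\int_0^1\min(t,1-t)\operatorname{Var}_{V_t}(\operatorname{tr}g)\,dt\Bigr)\,\bigl|\mathbb E_{V_{1/2}}e^{i\operatorname{tr}\phi}\bigr|^2.\tag{2}$$

The points tend to follow the density
$$u=n+\Lambda V=T-q\int\frac{1-|\gamma|^2}{|z-\gamma|^2}\,d\mu(\gamma),\tag{3}$$
and they leave a gap if $u$ takes negative values. Put $\epsilon=-\min u/q$, and let $\theta_*$ be a point where the minimum is attained. By (3), $\epsilon\le\kappa-T/q$.

A *phase* of winding number $k\in\mathbb Z$ is a smooth real function with $\phi(\theta+2\pi)=\phi(\theta)+2\pi k$. It has *degree* at most $j$ if $\phi'$ is a trigonometric polynomial of degree at most $j$. For a closed arc $\Gamma$, possibly empty, set
$$N_\Gamma(\phi)=\sup\{|\langle\xi\phi'\rangle|:\ \xi\text{ real, continuous and periodic},\ \xi|_\Gamma=0,\ \|\xi\|\le1\}.$$
This quantity decreases as $\Gamma$ grows. Also, $N_\emptyset(\phi)$ equals $\|\phi\|$ if $k=0$ and is infinite otherwise.

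**Proposition 3.3.** *Suppose that $s(q,T)\to s\in(0,\infty)$. To each $V\in\mathcal V_q$ one can assign an arc $\Gamma$ as follows. It is empty if $\epsilon<q^{-1/50}$. Otherwise it has half-length $\delta\sim\sqrt{2\epsilon/b}$ and center $\theta_*+o(\delta)$. Uniformly in $V$ and in phases $\phi$ of degree at most $2d$,*
$$|\mathbb E_Ve^{i\operatorname{tr}\phi}|^2=e^{-N_\Gamma(\phi)^2}+o(1).$$
*If $\phi$ is periodic, then also $\operatorname{Var}_V\operatorname{tr}\phi=N_\Gamma(\phi)^2+o(\|\phi\|^2)$.*

*Proof.* See Appendix A. ∎

This explains the window. The $l$-th cepstral coefficient is $O(q\rho^{|l|})$, so $\log(p_1/p_2)$ has effective degree $d$. It can detect the gap only if $\delta\gtrsim1/d$, that is, if $\kappa q-T\gtrsim q/d^2$.

For real periodic $g$, put $Q_\Gamma(g)=\|g\|^2-N_\Gamma(g)^2$. For complex $f$, put $Q_\Gamma(f)=Q_\Gamma(\operatorname{Re}f)+Q_\Gamma(\operatorname{Im}f)$.

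**Proposition 3.4.** *Let $\Gamma=[-\delta,\delta]$, $j\to\infty$ and $j\delta\to s<\infty$.*

*(a) If $s>0$, the minimum of $N_\Gamma(\phi)^2$ over phases of degree at most $j$ and winding number $k$ is $k^2\bigl(2K_0(s)/I_0(s)+o(1)\bigr)$, with $o(1)$ independent of $k$. There is an odd minimizer with $\|\phi'\|_\infty=O(|k|j)$.*

*(b) For a trigonometric polynomial $f$ of degree at most $j$, let $v_f$ equal $\sqrt{j|l|}\,\hat f_l$ between $(l-\operatorname{sgn}l)/j$ and $l/j$. Then $\int|v_f|^2=\|f\|^2$, and $Q_\Gamma(f)=\mathcal Q_s(v_f)+o(\|f\|^2)$ uniformly in $f$.*

*(c) For every $s>0$, $\lambda(s)\le1-I_0(s)^{-2}$ and $\Phi(\lambda(s))\le\Psi(s)$.*

*Proof.* See Appendix B. ∎

### 3.3 Nonlinear systems with finitely many modes

For stable systems, an elementary argument shows that the horizon $(1+o(1))\kappa q$ also suffices for general observables, including feature maps.

**Proposition 3.5.** *Let $D_1,D_2$ be triples with initial value space $\mathbb C^N$ and any observable space. Suppose that $p_i(K_{\boldsymbol f_i})\mathscr I_i=0$, where $p_i$ has degree $q$ and all its roots in $|z|\le\rho$. There is $c=c(\rho)>0$ such that, for $\kappa q\le T\le2\kappa q$,*
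$$|A_m^T-\mathscr A_m|\le4m\exp\bigl(-c(T-\kappa q)^{3/2}q^{-1/2}\bigr).$$

*Proof.* See Appendix D. ∎

## 4 Relation to Existing Results

### 4.1 Relation to subspace angles and Martin's metric

The results of [5, 8], and those of Lauwers and De Moor [12] on unstable systems, let $T\to\infty$ for fixed models. Padoan and Coulson [15] study subspace distances at a fixed horizon. We know of no earlier determination of the truncation error as the order grows.

The constant $\kappa$ is familiar from other problems. The Fourier coefficients of the $q$-th power of a Blaschke factor have an Airy transition at index $\kappa q$ [2]. By Gessel's identity, $\Delta_n(|z-\rho|^{2q})$ divided by its limit is a last-passage distribution function. It has a Tracy-Widom transition of width $q^{1/3}$ at $T=\kappa q$ [10]. For every fixed $s>0$, this determinant is thus a vanishing fraction of its limit. Our theorems describe the cancellation between the three determinants in (1).

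### 4.2 Relation to Szegő theorems and linear statistics

Duits and Kozhan [6] prove relative Szegő theorems on arcs for fixed test functions, under hypotheses on the Verblunsky coefficients. Breuer and Ofner [3] study mesoscopic statistics of circular ensembles. Bekerman, Leblé and Serfaty [1] treat fixed critical potentials under extra conditions on the test function. Chen, Xu and Zhao [4] allow winding in the Gross-Witten-Wadia model. Proposition 3.3 is uniform in the potential while a gap opens, and it allows phases that wind, have arbitrary size, and vary on the scale of the gap.

Our proof uses Johansson's loop equation [9], in the manner of Stein's method [11]. The concentration estimate follows the energy argument of [13], the variance bound is the Christoffel-Darboux argument of [16], and the weighted polynomial estimate is of the standard kind in [17]. The change of variables in Appendix B also appears in [6]. The form $\mathcal Q_s$ splits into two of Slepian's concentration problems for the disk [18].

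## 5 Illustrative Example

Take $\rho=1/2$. Then $\kappa=3$ and $b=6$, and the window is $T=3q\,(1-s^2/\log_2^2q)$. The limiting worst-case errors are as follows.

| $s$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\Psi(s)$ | 0.05 | 0.18 | 0.51 | 0.90 |

The extremal pairs built in Appendix C have all but $o(q)$ of their roots at $1/2$. Their power spectra are asymptotically proportional, but one model has one more unstable root, so their true kernel value is $0$. In the variable $x=d\theta$, their group delays differ by approximately a multiple of $\sinh\sqrt{s^2-x^2}/\sqrt{s^2-x^2}$, the Fourier transform of the Kaiser window.

## 6 Conclusions

We determined the worst-case truncation error of the Perron-Frobenius kernel on AR models of large order with roots bounded away from the unit circle. The hardest pairs differ by one unstable root. The results concern the estimator $A_q^T$ on noiseless data with $\rho$ fixed. The effect of noise, and the sharp profile for vector-valued observables, remain to be studied.

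## A Proof of Proposition 3.3

Constants $c,C>0$ are independent of $q$ and may change from line to line. We prove uniform statements along arbitrary sequences, passing to subsequences when needed. Rotate so that $\theta_*=0$, and write $\operatorname{tr}^\circ g=\operatorname{tr}g-\mathbb E\operatorname{tr}g$. Note that $n\asymp q$, and that $V/q$ and $u/q$ are bounded in every $C^m$.

### A.1 The equilibrium density

For a short arc $\Gamma=[\theta_0-\delta,\theta_0+\delta]$ and $\operatorname{Im}\theta\ge0$, put
$$S(\theta)=\Bigl(\sin^2\frac{\theta-\theta_0}2-\sin^2\frac\delta2\Bigr)^{1/2}.$$
We take the branch that is positive on $(\theta_0+\delta,\theta_0+2\pi-\delta)$. It is $2\pi$-antiperiodic and equals $i|S|$ on $\Gamma$. For smooth real periodic $F$, define
$$\mathcal RF(\theta)=\frac{S(\theta)}{2\pi}\int_\Gamma\frac{F(t)}{\sin\frac{\theta-t}2}\frac{dt}{|S(t)|},\qquad \mathcal MF(\theta)=\frac1{2\pi}\int_\Gamma\frac{F(\theta)-F(t)}{\sin\frac{\theta-t}2}\frac{dt}{|S(t)|}.$$

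The function $\mathcal RF$ is holomorphic in the disk $|z|<1$. Moreover $\mathcal R1=1$, because $\mathcal R1/S$ and $1/S$ are antiperiodic, have the same jump on $\Gamma$, and vanish at $\pm i\infty$. The boundary values therefore satisfy
$$\mathcal RF=F-S\,\mathcal MF.\tag{4}$$
The function $\mathcal MF$ is real and antiperiodic, and $\|\mathcal MF\|_{C^m}\le C_m\|F\|_{C^{m+1}}$ uniformly in $\delta$.

**Lemma A.1.** *For large $q$ there are functions $\sigma,\Omega\ge0$, with $\sigma,\Omega,\Omega'=O(q)$, such that*
$$\langle\sigma\rangle=n,\qquad\tilde\sigma=-V'-\Omega',\qquad\sigma\Omega=0.$$
*If $\epsilon\le0$, then $\Omega=0$, and we put $\delta=0$. If $\epsilon>0$, then $\Omega$ vanishes outside an arc $\Gamma$ with $\delta\sim\sqrt{2\epsilon/b}$ and $\theta_0=o(\delta)$, and $\Omega\ge cq\delta^3$ on its middle half $\Gamma'$. In both cases,*
$$\|1/\sigma\|_{C^5(r\le|\theta|\le\pi)}\le Cq^{-1}r^{-7}\qquad(r>0,\ r\ge2\delta).\tag{5}$$

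*Proof.* We have $\limsup\epsilon\le0$. If $\epsilon\le-c$, then $u\ge cq$, and $\sigma=u$ works. So assume that $\epsilon\to0$. Then (3) forces $\mu$ to converge to the point mass at $\rho$. Hence, in $C^\infty$,
$$\frac uq\to u_0=\frac{4\kappa\rho\sin^2(\theta/2)}{(1-\rho)^2+4\rho\sin^2(\theta/2)}=b\theta^2+O(\theta^4).$$
In particular,
$$u-\min u\ge cq\theta^2,\qquad|u'|\le Cq|\theta|\qquad(|\theta|\le\pi).\tag{6}$$
If $\epsilon\le0$, we again take $\sigma=u$, and (6) gives (5).

Let $\epsilon>0$. We choose $\Gamma$ so that $\mathcal Ru$ vanishes at $z=0$, which means
$$\int_\Gamma u(t)e^{-i(t-\theta_0)/2}\frac{dt}{|S(t)|}=0.$$
Write $(\theta_0,\delta)=\sqrt{\epsilon/b}\,(x,y)$ and $t=\theta_0+\delta\cos\vartheta$. Then $u(t)/(q\epsilon)\to(x+y\cos\vartheta)^2-1$. Divide the real part of the equation by $q\epsilon$ and the imaginary part by $q\epsilon\delta$. Up to constant factors, the two expressions converge locally uniformly to $x^2+y^2/2-1$ and $xy$. This map has a nondegenerate zero at $(0,\sqrt2)$. By stability of the Brouwer degree, there are solutions with $(x,y)\to(0,\sqrt2)$.

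Put $M=\mathcal Mu$. Then $M/q\to u_0/\sin(\theta/2)$ in $C^\infty$. So $M$ has a single zero $\theta_1$ modulo $2\pi$, and $M\asymp q\sin\frac{\theta-\theta_1}2$. For $t\in\Gamma$,
$$\frac{u(\theta_0)-u(t)}{\sin\frac{\theta_0-t}2}=2qb(\theta_0+t)+o(q\delta).$$
By symmetry $M(\theta_0)=o(q\delta)$, and hence $\theta_1=o(\delta)$.

Define $\sigma=\operatorname{Re}(SM)=u-\operatorname{Re}\mathcal Ru$. It vanishes on $\Gamma$, is positive elsewhere, and has mean $n$. The function $\operatorname{Im}\mathcal Ru=-|S|M\mathbf 1_\Gamma$ has mean zero, so it has a primitive $\Omega$ that vanishes outside $\Gamma$. Then
$$\tilde\sigma=\tilde u-\operatorname{Im}\mathcal Ru=-V'-\Omega'.$$
The sign and size of $M$ give $\Omega\ge0$ and the bound on $\Gamma'$. Finally, for $2\delta\le|\theta|\le\pi$, the $m$-th derivatives of $1/S$ and $q/M$ are $O(|\theta|^{-1-m})$. This gives (5). ∎

### A.2 A priori estimates

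Let $\varphi_n$ be the $n$-th orthonormal polynomial for $e^Vd\theta/2\pi$. The probability measure $\nu=|\varphi_n|^2e^Vd\theta/2\pi$ is the difference between the intensities of the $(n+1)$-point and $n$-point ensembles. In both ensembles, let $X$ be the counting measure of the points minus $\sigma\,d\theta/2\pi$, and put $X_l=\int z^ldX$.

**Lemma A.2.**

*(i) For $n$ points,*
$$\operatorname{Var}\operatorname{tr}g\le2\iint\Bigl|\frac{g(z)-g(w)}{z-w}\Bigr|^2d\nu(z)\,d\nu(w).$$
*In both ensembles, $\operatorname{Var}\operatorname{tr}g\le C\|g'\|_\infty^2$.*

*(ii) In both ensembles, with probability at least $1-e^{-q}$, we have $|X_l|\le C(1+|l|)\sqrt{q\log q}$ for all $l$.*

*(iii) The intensity of the $n$-point ensemble is at most $Cqe^{-\Omega}$.*

*Proof.* (i) The ensemble is determinantal with kernel $\mathcal K(z,w)=\sum_{l<n}\varphi_l(z)\overline{\varphi_l(w)}$. The variance is the integral of $\frac12|g(z)-g(w)|^2|\mathcal K(z,w)|^2$ against the two weights. The Christoffel-Darboux formula gives $|\mathcal K(z,w)|\le2|\varphi_n(z)\varphi_n(w)|/|z-w|$. The same argument applies to $n+1$ points.

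(ii) Let $U(z)=\frac1{2\pi}\int\log|z-e^{it}|\,\sigma(t)\,dt$. On the circle $2U'=\tilde\sigma$, so $2U+V+\Omega$ is a constant of size $O(q)$. Since $\sigma$ and $\tilde\sigma$ are $O(q)$, the function $U$ is $Cq$-Lipschitz in the plane.

Put $\mathcal H=\sum_{a\ne a'}\log|z_a-z_{a'}|+\operatorname{tr}V$ and $\mathcal E=\langle(U+V)\sigma\rangle$. Jensen's inequality, applied with independent points of density $\sigma/n$, shows that the mean of $e^{\mathcal H}$ over the torus is at least $e^{\mathcal E-Cq}$.

For an upper bound, take $r=1-1/q$ and use $r|z-w|^2\le|1-rz\bar w|^2$. Adding the diagonal terms and expanding around $\sigma$ gives
$$\mathcal H\le\mathcal E+\int(2U+V)\,dX-\sum_{l\ge1}\frac{r^l}l|X_l|^2+Cq\log q.$$
The integral equals $O(q)-\operatorname{tr}\Omega$, which is at most $Cq$. Thus the sum is at most $Cq\log q$ outside an event of probability $e^{-q}$. This proves the claim for $0<|l|\le q$. For the other $l$, use $|X_0|\le1$ and $|X_l|\le Cq$.

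(iii) Let $P$ be a polynomial of degree at most $n$. By the maximum principle, $|P|e^{-U}$ attains its maximum over the plane at a point $z_0$ in the support of $\sigma$. Hence $|P|\le C|P(z_0)|$ within distance $1/q$ of $z_0$. By Cauchy's estimate, $|P|\ge|P(z_0)|/2$ within distance $c/q$, and $V$ varies by $O(1)$ there.

Since $e^V$ is proportional to $e^{-2U-\Omega}$ and $\Omega(z_0)=0$, we obtain
$$|P|^2e^V\le Cqe^{-\Omega}\langle|P|^2e^V\rangle.$$
The extremal property of $\mathcal K(z,z)$ finishes the proof. ∎

### A.3 Integration by parts

For smooth real periodic $h$, put $\Xi h=-h\Omega'-\widetilde{h\sigma}$. We call $h$ *small* if $\|h\|_{C^5}\le q^{-3/4}$.

**Lemma A.3.** *Let $h$ be small, let $g$ be smooth, real and periodic, and let $\phi$ be a phase. Then*
$$\operatorname{Cov}(\operatorname{tr}\Xi h,\operatorname{tr}g)=-\langle h\sigma g'\rangle+O(q^{-1/5}\|g'\|_{C^2}),\tag{7}$$
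$$\mathbb E[e^{i\operatorname{tr}\phi}\operatorname{tr}^\circ\Xi h]=-i\langle h\sigma\phi'\rangle\,\mathbb Ee^{i\operatorname{tr}\phi}+O\bigl(q^{-1/5}(1+\|\phi'\|_{C^2})\bigr),\tag{8}$$
$$\int\Xi h\,d\nu=O(q^{-1/5}).\tag{9}$$

*Proof.* Put $B(\theta,t)=(h(\theta)-h(t))\cot\frac{\theta-t}2$ and $\mathcal L=\operatorname{tr}(hV')+\frac12\sum_{a,a'}B(\theta_a,\theta_{a'})$. For a smooth function $G$ on the torus, integration by parts gives
$$\mathbb E[G\mathcal L]=-\mathbb E\sum_ah(\theta_a)\partial_aG.\tag{10}$$
In particular, $\mathbb E\mathcal L=0$. Since $\tilde\sigma=-V'-\Omega'$, we can write
$$\mathcal L=c_h+\int\Xi h\,dX+W,\qquad W=\frac12\sum_{l,l'}\hat B_{ll'}X_lX_{l'},$$
where the constant $c_h$ is the same in both ensembles. By Cauchy-Schwarz,
$$\sum_{l,l'}(1+|l|)(1+|l'|)|\hat B_{ll'}|\le C\|B\|_{C^4}\le C\|h\|_{C^5}.$$

Write $X_lX_{l'}=(\mathbb EX_l)X_{l'}+(X_l-\mathbb EX_l)X_{l'}$. By Lemma A.2(i) and (ii), its standard deviation is at most $C(1+|l|)(1+|l'|)\sqrt{q\log q}$. Hence $\mathcal L-\operatorname{tr}^\circ\Xi h=W-\mathbb EW$ has $L^2$ norm $O(q^{-1/5})$.

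Lemma A.2(ii) also gives $\mathbb E|\int F\,dX|\le C\sqrt{q\log q}\,\|F\|_{C^2}$. Taking $G=\operatorname{tr}^\circ g$ and $G=e^{i\operatorname{tr}\phi}$ in (10) now proves (7) and (8).

For (9), subtract the identities $\mathbb E\mathcal L=0$ for the two ensembles. In each of them, $\mathbb E[X_lX_{l'}]=\mathbb EX_l\,\mathbb EX_{l'}+O(|ll'|)$. The two values of $\mathbb EX_l$ differ by at most $1$. Thus the two values of $\mathbb EW$ differ by $O(q^{-3/4}\sqrt{q\log q})$. ∎

### A.4 Completion of the proof

Put $\eta=3b^{-1/2}q^{-1/100}$. If $\epsilon\ge q^{-1/50}$, we assign to $V$ the arc of Lemma A.1, and then $\delta\ge\eta/3$. Otherwise we assign the empty arc, and in that case $2\delta\le\eta$.

**Step 1: large phases.** Suppose that $\|\phi'\|_\infty$ grows faster than every power of $d$. Take a cutoff $0\le\chi\le1$ that vanishes for $|\theta|\le3s/d$ and equals $1$ for $|\theta|\ge4s/d$. Put $\xi=\chi\phi'/\|\phi'\|_\infty$.

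The Remez inequality [7] says that removing an arc of length $r\le\pi/2$ reduces the supremum of a trigonometric polynomial of degree $j$ by at most a factor $e^{Cjr}$. Together with Bernstein's inequality, it gives
$$\langle\xi\phi'\rangle\ge c\|\phi'\|_\infty/d,\qquad\|\xi\|_{C^5}\le d^C.$$
Thus $N_\Gamma(\phi)\to\infty$.

By (5), $h=\xi/\sigma$ is small, and $\Xi h=-\tilde\xi$. The left side of (8) is at most $d^C$ by Lemma A.2(i). Dividing (8) by $\langle\xi\phi'\rangle$ gives $\mathbb Ee^{i\operatorname{tr}\phi}\to0$, as required.

We may now assume that $\|\phi'\|_\infty\le d^C$ and $\phi(0)=0$. This covers the variance assertion, in which we can normalize $\|\phi\|=1$.

**Step 2: a criterion.** Let $g$ be periodic with $\|g'\|_{C^2}\le\eta^{-8}$. Suppose that some small $h$ and some number $N\ge0$ satisfy
$$(1+\|g'\|_\infty^2)\operatorname{Var}\operatorname{tr}(\Xi h-g)\to0,\qquad-\langle h\sigma g'\rangle=N^2+o(1).\tag{11}$$
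Then (7) gives $\operatorname{Var}\operatorname{tr}g=N^2+o(1)$. By (8), the function $\psi(t)=\mathbb Ee^{it\operatorname{tr}^\circ g}$ satisfies $\psi'=-tN^2\psi+o(1)$ uniformly on $[0,1]$. Hence $\psi(1)=e^{-N^2/2}+o(1)$, even if $N$ is unbounded.

**Step 3: $\epsilon\ge q^{-1/50}$.** Choose a periodic $g$ that agrees with a branch of $\phi$ outside $\Gamma'$ and satisfies $\|g\|_{C^7}\le\eta^{-8}$. If $\phi$ is periodic, take $g=\phi$. By Lemma A.2(iii), $\Gamma'$ contains a point with probability at most $e^{-\sqrt q}$. Since also $N_\Gamma(g)=N_\Gamma(\phi)$, it suffices to treat $g$.

Let $\chi$ vanish within $\delta/4$ of $\theta_0$ and equal $1$ outside $\Gamma'$. Put $F=\tilde g$ and $h=\chi\,\mathcal MF/M$. This function is periodic, and it is small because $\|h\|_{C^5}\le Cq^{-1}\eta^{-14}$. By (4),
$$\xi:=h\sigma=F-\operatorname{Re}\mathcal RF,\qquad\Xi h=g+(1-\chi)\operatorname{Im}\mathcal RF+\text{const}.$$
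The extra term is polynomially bounded and supported in $\Gamma'$. So the first condition in (11) holds.

The function $\xi$ vanishes on $\Gamma$, has derivative in $L^{3/2}$, and satisfies $\Lambda\xi=-g'$ outside $\Gamma$. Therefore $-\langle\xi_1g'\rangle=(\xi_1,\xi)$ for every test function $\xi_1$ vanishing on $\Gamma$. It follows that $-\langle\xi g'\rangle=\|\xi\|^2=N_\Gamma(g)^2$. Step 2 now applies.

**Step 4: $\epsilon<q^{-1/50}$.** By (5), the function $h=\xi/\sigma$ is small, with $\Xi h=-\tilde\xi$, whenever
$$\xi=0\text{ on }[-\eta,\eta],\qquad\|\xi\|_{C^5}\le\eta^{-8}.\tag{12}$$

We first bound the mass of $\nu$ near $0$. Put $\ell=\sqrt\eta$. Let $w$ be the equilibrium density of the arc $[-3\ell,3\ell]$, normalized to have mean $1$ and mollified at radius $\ell$. The equilibrium potential is constant on the arc, so $\tilde w=0$ on $[-2\ell,2\ell]$. On this interval we also have $w\ge c/\ell$. The function $\xi=\tilde w$ satisfies (12), and (9) gives $\int w\,d\nu=1+o(1)$. Hence
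$$\nu([-2\ell,2\ell])\le C\ell.\tag{13}$$

Suppose that $\phi$ is periodic. Use a cutoff to split $\tilde\phi-\tilde\phi(0)=\xi+\zeta$, where $\xi$ satisfies (12), $\zeta$ is supported in $[-2\eta,2\eta]$, and $\|\zeta^{(m)}\|_\infty\le d^C\eta^{1-m}$ for $m\le2$. Then
$$\Xi h=\phi+\tilde\zeta+\text{const},\qquad-\langle\xi\phi'\rangle=\|\phi\|^2+o(1).$$
The integral formula for the conjugate function gives
$$|\tilde\zeta|\le d^C\eta,\qquad|\tilde\zeta'|\le d^C\min(1,\eta^2/\theta^2).$$
So the difference quotient of $\tilde\zeta$ is at most $d^C$ on $[-2\ell,2\ell]^2$ and at most $d^C\ell$ elsewhere. By (13) and Lemma A.2(i), $\operatorname{Var}\operatorname{tr}\tilde\zeta\le d^C\eta$. Step 2 applies with $N=\|\phi\|$.

Finally, suppose that $\phi$ has winding number $k\ne0$. Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. The function $\xi=\chi_0(\log|z-1|/\log\eta)$ satisfies (12). The same formula extends it to the disk with Dirichlet integral $O(1/\log q)$, so $\|\xi\|\to0$.

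By (7), $\operatorname{Var}\operatorname{tr}\tilde\xi=\|\xi\|^2+o(1)\to0$. Since $\langle\xi\phi'\rangle=k+o(1)$, equation (8) gives $\mathbb Ee^{i\operatorname{tr}\phi}\to0$. ∎

## B Proof of Proposition 3.4

**(a)** With $S$ as in Appendix A.1 and $\theta_0=0$, define
$$e^{i\omega/2}=\frac{\cos(\theta/2)+iS}{\cos(\delta/2)},\qquad H=\frac{e^{i(j+1/2)\omega}}S,\qquad\mathcal D=\frac{\sin((j+\frac12)\omega)}S.$$
Then $\cos\frac\theta2=\cos\frac\delta2\cos\frac\omega2$ and $S=\cos\frac\delta2\sin\frac\omega2$. So $\mathcal D$ is a multiple of the Dirichlet kernel in $\omega$. It is therefore an even trigonometric polynomial of degree $j$ in $\theta$, and $\mathcal D=O(j)$.

As a function of $z$, $H$ belongs to the Hardy space with exponent $3/2$ and vanishes to order $j+1$ at $0$. It is imaginary on $\Gamma$, and $\operatorname{Im}H=\mathcal D$ outside $\Gamma$.

Put $\xi=\operatorname{Re}\int_0^\theta H$. This function is periodic, vanishes on $\Gamma$, and has $\hat\xi_l=0$ for $0<|l|\le j$. Since $\Lambda\xi=\operatorname{Im}H$, we have $\langle\xi_1\mathcal D\rangle=(\xi_1,\xi)$ whenever $\xi_1$ vanishes on $\Gamma$. In particular, $\|\xi\|^2=\langle\xi\rangle\langle\mathcal D\rangle$.

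Every competing phase satisfies $\langle\xi\phi'\rangle=k\langle\xi\rangle$, so
$$N_\Gamma(\phi)^2\ge k^2\langle\xi\rangle/\langle\mathcal D\rangle.$$
By Cauchy-Schwarz, equality holds for $\phi'=k\mathcal D/\langle\mathcal D\rangle$.

It remains to find the two means. For $\theta=x/j$, both $j\omega$ and $2jS$ tend to $\sqrt{x^2-s^2}$. Using $\langle\operatorname{Im}H\rangle=0$, we get
$$\langle\mathcal D\rangle=\frac1{2\pi}\int_\Gamma\frac{\cosh((j+\frac12)|\omega|)}{|S|}d\theta\to\frac1\pi\int_{-s}^s\frac{\cosh\sqrt{s^2-x^2}}{\sqrt{s^2-x^2}}dx=I_0(s).$$
The mean value property gives
$$\langle\xi\rangle=\operatorname{Re}\int_0^{i\infty}H\,d\theta\to2\int_0^\infty\frac{e^{-\sqrt{y^2+s^2}}}{\sqrt{y^2+s^2}}dy=2K_0(s).$$
Here dominated convergence applies because $|\omega(iy)|\ge y$ and $|S(iy)|\ge\sin(\delta/2)$.

**(b)** For real $g$ we have $\langle\xi g'\rangle=-(\xi,\tilde g)$. By orthogonal projection, $Q_\Gamma(g)$ is the infimum of $\|F\|^2$ over functions $F$ that agree with $\tilde g$ on $\Gamma$.

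Now $2\pi\|F\|^2$ is the Dirichlet integral of the harmonic extension of $F$, which is conformally invariant. The coordinate $x=\tan\frac\theta2/\tan\frac\delta2$ maps the disk to a half-plane and $\Gamma$ to $[-1,1]$. The Joukowski map then gives
$$Q_\Gamma(f)=\frac14\sum_{m\ge1}m|a_m|^2,$$
where $a_m$ are the Chebyshev coefficients of $\tilde f$ as a function of $x$. This form is bounded by a constant times the squared Lipschitz norm in $x$.

For $|l|\le j$, we have $e^{il\theta}=e^{il\delta x}+O(|l|\delta^3)$ in that norm. This replacement changes $\sqrt{Q_\Gamma(f)}$ by $O(j\delta^3\|f\|)$, and it turns $|a_m|$ into $2|\sum_l\operatorname{sgn}(l)\hat f_lJ_m(l\delta)|$. Next we use
$$\sum_{m\ge1}mJ_m(x)J_m(y)=\frac{xy}2\sum_{\alpha=0,1}\int_0^1J_\alpha(xt)J_\alpha(yt)\,t\,dt.$$
To verify this identity, differentiate the left side at $(xt,yt)$ with respect to $t$. The Bessel recurrences make the resulting sum telescope. We obtain
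$$Q_\Gamma(f)=\frac12\sum_{\alpha=0,1}\int_0^{j\delta}\Bigl|\sum_l\frac{|l|}j\hat f_lJ_\alpha(lt/j)\Bigr|^2t\,dt+o(\|f\|^2).$$
Uniform continuity of $\sqrt{|x|}J_\alpha(xt)$ on compact sets proves (b).

**(c)** The inner integrals in $\mathcal Q_s$ are even or odd entire functions $G(t)$ of exponential type at most $1$, and they belong to $L^2((0,\infty),t\,dt)$. For the first inequality, it suffices to show that
$$\int_0^s|G|^2t\,dt\le(I_0(s)^2-1)\int_s^\infty|G|^2t\,dt.\tag{14}$$
Replacing an odd $G$ by $G/t$ increases the ratio of the two integrals, so we may assume that $G$ is even.

Then $G(\sqrt{\tau^2+s^2})$ is even, entire and of type at most $1$ in $\tau$. By the Paley-Wiener theorem for radial functions in the plane, it equals $\int_0^1w(x)J_0(x\tau)x\,dx$ for some $w$ with $\int_0^1|w|^2x\,dx=\int_s^\infty|G|^2t\,dt$. Evaluate at imaginary $\tau$ and apply Cauchy-Schwarz. The ratio of the two integrals in (14) is then at most
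$$\int_0^s\!\!\int_0^1I_0(x\tau)^2x\tau\,dx\,d\tau\le\int_0^sI_0(\tau)I_1(\tau)\,d\tau=\tfrac12(I_0(s)^2-1).$$
This proves (14).

For the second inequality, direct differentiation and the Wronskian of $I_0$ and $K_0$ give
$$-\log\Phi(1-I_0(s)^{-2})=\int_{I_0(s)^2}^\infty\frac{\log y}{(y-1)^2}dy,\qquad-\log\Psi(s)=\int_s^\infty\frac{2\,dt}{tI_0(t)^2}.$$
Substitute $y=I_0(t)^2$ in the first integral. As $y$ is a power series in $t^2$ with positive coefficients, $ty'\ge2(y-1)$. Also $\log y\ge(y-1)/y$. So the first integral dominates the second. Since $\Phi$ is increasing, the claim follows. ∎

## C Proof of Theorems 3.1 and 3.2

In C.1 and C.2 we assume that $s(q,T)\to s\in(0,\infty)$.

### C.1 Upper bounds

Write $\log(p_1/p_2)=ik\theta+f=g+i\phi$. For $l\ne0$ we have $|\hat f_l|\le2q\rho^{|l|}/|l|$. Truncation at degree $j=\lceil d+\sqrt d\,\rceil$ therefore changes $f$ by $o(1)$ in $C^1$. By Lemma A.2(i), it changes the centered statistics in (2) by $o(1)$ in $L^2$. So we may apply Propositions 3.3 and 3.4 to the truncations, keeping the potentials $V_t$ unchanged.

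Since $\epsilon\le\kappa-T/q$, the arc assigned to each $V_t$ lies in an arc of half-length $(s+o(1))/j$.

Suppose that $k\ne0$. The first factor in (2) is at most $1$, and Proposition 3.4(a) gives
$$|A_q^T-\mathscr A_q|=A_q^T\le\Psi(s)^{k^2}+o(1),\tag{15}$$
uniformly in $k$.

Suppose that $k=0$, and put $x=\|f\|^2=\|g\|^2+\|\phi\|^2$. Proposition 3.4(b), applied to $g$ and $\phi$ in (2), gives
$$e^{-(1+o(1))x}-o(1)\le A_q^T\le e^{-(1-\lambda(s)-o(1))x}+o(1).\tag{16}$$
Since $\lambda(s)<1$, the errors in the exponents are negligible uniformly in $x$. As $\mathscr A_q=e^{-x}$, we obtain $\limsup E_0\le\Phi(\lambda(s))$. Together with (15) and Proposition 3.4(c), this gives $\limsup E\le\Psi(s)$.

For stable pairs we need a more precise formula. By (16), the error tends to $0$ if $\|f\|\to\infty$. So consider any pairs with $k=0$ and $\|f\|$ bounded. Then $\|\Lambda g\|_\infty=O(d)$, and the functions $u$ attached to the various $V_t$ differ by $O(d)$. Along a subsequence, $d\sqrt{2\epsilon_+/b}$ tends to a limit $s'\le s$, uniformly in $t$.

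If $s'>0$, then (6) shows that the minimum points of these functions differ by $O(\sqrt{d/q})$. After one rotation, all the arcs have center $o(1/j)$ and half-length $(s'+o(1))/j$. A rotation by $o(1/j)$ changes $v_f$ by $o(1)$ in $L^2$. Hence (2) and Proposition 3.4(b) give
$$A_q^T=\exp\bigl(-\|f\|^2+\mathcal Q_{s'}(v_f)\bigr)+o(1).\tag{17}$$
The same formula holds if $s'=0$, because then every $Q_\Gamma$ is $o(1)$.

For stable pairs, $f$ has only negative frequencies. Since $\mathcal Q_s$ is invariant under the reflection $x\mapsto-x$, equation (17) gives $\limsup E_{\rm st}\le\Phi(\lambda_+(s))$.

### C.2 Lower bounds

Fix $\beta\in(0,1)$ and $k\ge0$. Negative $k$ is handled by exchanging the two models. Let $f=f_+(z)+f_-(1/z)$, where $f_\pm$ are real polynomials without constant term, of degree at most $(1-\beta)d$, and with coefficients bounded by $d^C$. Put $L=\lceil q^{1-\beta/2}\rceil$ and $a=L\lceil d\rceil$, and define
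$$p_2=z^a(z-\rho)^{q-3a},\qquad p_1=z^kp_2\Bigl(1+\frac{f_+(z)}L\Bigr)^L\Bigl(1+\frac{f_-(1/z)}L\Bigr)^L.$$
These are real polynomials of degree at most $q$. On the disk of radius $1/\rho$ we have $|f_\pm|\le d^Cq^{1-\beta}<L$. So neither polynomial has a root in the forbidden annulus.

Complete both degrees to $q$ by adding roots at $q^2$, and make the polynomials monic. If $k=0$ and $f_+=0$, add roots at $0$ instead, so that the pair is stable. In all cases,
$$\log(p_1/p_2)=ik\theta+f+\text{const}+o(1)\quad\text{in }C^1.$$

All but $3a$ roots of each polynomial equal $\rho$. By (3), every $V_t$ has $\epsilon=\kappa-T/q+O(a/q)$ and $\theta_*=O(\sqrt{a/q})$. Its arc therefore has center $o(1/d)$ and half-length $(s+o(1))/d$.

For $k\ge1$, let $\phi$ be the odd minimizer of Proposition 3.4(a) for degree $\lfloor(1-\beta)d\rfloor$ and half-length $(1-\beta)s/d$. That arc lies inside the arc of $V_{1/2}$. The function $f=i(\phi-k\theta)$ has real Fourier coefficients, so the construction applies to it. As $\operatorname{Re}f=0$, the first factor in (2) tends to $1$. Thus
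$$\liminf E_k\ge\Psi((1-\beta)^2s)^{k^2}.$$
Now let $\beta\to0$. The case $k=1$ also gives the lower bound for $E$.

For $k=0$, take a real continuous $v$ with compact support in $(-1,1)$, or in $(-1,0)$ for stable pairs. Put $\hat f_l=v(l/j)/\sqrt{j|l|}$ for $l\ne0$. The construction applies for small $\beta$, and (17) holds with $s'=s$. Hence
$$A_q^T-\mathscr A_q\to e^{-\int v^2+\mathcal Q_s(v)}-e^{-\int v^2}.$$
The form $\mathcal Q_s$ has a real kernel. So the supremum of this limit over $v$ is $\Phi(\lambda(s))$, or $\Phi(\lambda_+(s))$ for stable pairs.

### C.3 Uniformity in the horizon

It remains to treat sequences with $s(q,T)\to0$ or $s(q,T)\to\infty$. Each limiting profile is continuous and increases from $0$ to $1$. Multiplying both polynomials by $z$ leaves (1) unchanged at fixed $n$. So each error is nondecreasing in $q$ at fixed $n$, as is $s(q,q+n)$.

Suppose that $n\to\infty$. Given $s_0>0$, let $q'$ be the least integer with $s(q',q'+n)\ge s_0$. Then $q'\to\infty$ and $s(q',q'+n)\to s_0$. If $s(q,T)\to0$, then eventually $q\le q'$. Comparing with order $q'$ and letting $s_0\to0$ shows that the error tends to $0$. If $s(q,T)\to\infty$, then eventually $q\ge q'$, and letting $s_0\to\infty$ shows that the error tends to $1$.

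Finally, suppose that $n$ is fixed, so that $s(q,T)\to\infty$. Take a fixed real pair of the required kind with $\mathscr A$ as small as desired, and multiply both polynomials by a growing power of $z-\rho$. The value of $\mathscr A$ does not change. In Heine's formula all $n$ points concentrate at $z=-1$, so (1) gives $A_q^T\to1$. ∎

## D Proof of Proposition 3.5

Let $\mathcal O_i$ be the infinite observation operator of $D_i$, and let $(y_t)$ be in its range. This sequence satisfies the recurrence given by $p_i=\prod(z-\gamma)$. Hence $y(z)=\sum y_tz^t$ is a vector-valued polynomial of degree less than $q$, divided by $\prod(1-\gamma z)$.

Put $\mathcal B=\prod\frac{z-\bar\gamma}{1-\gamma z}$. Then $y/\mathcal B$ is holomorphic in $|z|>\rho$, including at infinity, so its quadratic means decrease with the radius. For $1\le R<1/\rho$, this gives
$$\sum_{t\ge T}|y_t|^2\le\tau\sum_{t\ge0}|y_t|^2,\qquad\tau=R^{-2T}\Bigl(\frac{R-\rho}{1-\rho R}\Bigr)^{2q}.$$

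Let $P$ be the projection onto times $t<T$. Then $\mathcal O_i^*P\mathcal O_i\ge(1-\tau)\mathcal O_i^*\mathcal O_i$. We may assume that $m\tau<1$. The projection $\bigwedge^mP$ removes at most a fraction $m\tau$ of the squared Hilbert-Schmidt norm of $\bigwedge^m\mathcal O_i$. So the normalized inner product of these two operators changes by at most $2m\tau$, and its squared modulus changes by at most $4m\tau$. If one of the two operators is zero, the convention of [8] for vanishing denominators gives $A_m^T=\mathscr A_m$.

Finally, $\log\frac{e^t-\rho}{1-\rho e^t}=\kappa t+O(t^3)$, since this function is odd. Taking $\log R$ to be a small constant multiple of $\sqrt{T/q-\kappa}$ gives the stated bound. ∎
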